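\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ltwo}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\kt}{\tilde\kappa}
\newcommand{\Gh}{\widehat G}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Iteratively Pre-Conditioned SGD for Distributed Linear Regression:\\
A Condition-Number-Free Rate and the Exact Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Iteratively Pre-conditioned Stochastic Gradient-descent (IPSG) method of Chakrabarti, Gupta and Chopra for least squares over a server-agent network. In each iteration, one random data point updates both a pre-conditioner matrix, with gain $\alpha$, and the estimate, with stepsize $\delta$. The speed-up of IPSG over SGD has so far been supported only by experiments. We prove that, after an explicit warm-up, suitably tuned IPSG converges linearly at a rate that does not depend on the condition number. Up to an absolute constant, its exponent is that of SGD pre-conditioned by the exact inverse Hessian. The guarantee holds outside an event of prescribed small probability, and we show that this exception cannot be removed. We also find the exact threshold on $\alpha$ for mean-square stability at small stepsizes, and the exact limiting bias. The threshold can be smaller, by a factor of the order of the dimension, than the range asserted in the original convergence theorem, which we thereby correct.
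\end{abstract}

\section{INTRODUCTION}

A server is connected to $m$ agents. Agent $i$ holds $n$ data points, stored as a matrix $A^i\in\R^{n\times d}$ and a vector $B^i\in\R^n$. Together they seek
\begin{align}
x^*\in\arg\min_{x\in\R^d}\ \frac1m\sum_{i=1}^m\frac1{2n}\norm{A^ix-B^i}^2, \label{eq:problem}
\end{align}
using one randomly drawn data point per iteration.

Stochastic gradient descent (SGD) reduces the initial error by a constant factor in $O(\kappa)$ iterations, where $\kappa$ is a condition number of the data~\cite{needell,jainpar}. Momentum improves this to $\sqrt{\kappa\kt}$, up to logarithms~\cite{jainacc}. Here $\kt\le\kappa$ is the {\em statistical condition number}, which is unchanged by linear changes of coordinates. A pre-conditioner built by inverting an estimate of the Hessian, or knowledge of the Hessian norm, can reduce or remove the dependence on $\kappa$; see, e.g.,~\cite{boyer,svrn,jiang,wan}.

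Chakrabarti, Gupta and Chopra~\cite{ipsg}, extending their batch method~\cite{ipg}, proposed the IPSG method, which inverts nothing. It runs SGD on the linear equation that defines the regularized inverse Hessian, and uses the running iterate as the pre-conditioner. The same matrix recursion underlies LiSSA~\cite{lissa}, where it is restarted for each Newton step. Related recursions with vanishing gains have been analyzed asymptotically in~\cite{glp,gps}. The main theorem of~\cite{ipsg} asserts linear convergence in mean square to a neighborhood of $x^*$ for small stepsizes. Its rate deteriorates with the condition number and with the number of data points, so it does not explain the acceleration seen in experiments.

There are two obstacles to a sharper analysis. First, the pre-conditioner is a non-symmetric random matrix whose relaxation time is at least of the order of the condition number. General results on stochastic approximation with Markovian noise, such as~\cite{durmus,kwon}, restrict the stepsize in terms of this time. For acceleration, the estimate has to move much faster than the pre-conditioner mixes. Second, the pre-conditioner and the gradient share a data point. Such coupling is known to bias other methods~\cite{chung,nayak}. We show that it can also destabilize IPSG.

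Section~\ref{sec:algo} recalls the method and Section~\ref{sec:conv} states the results. Section~\ref{sec:ex} contains examples and comparisons. The proofs are in the appendix.

\subsection{Summary of Our Contributions}

\begin{enumerate}[(i)]
\item We prove that IPSG accelerates SGD. The formal statement is Theorem~\ref{thm:rate}.
\begin{theorem*}[informal]
Suppose that~\eqref{eq:problem} has a unique solution. With suitable constant parameters, and after a warm-up, IPSG reduces its error by a constant factor every $O(\kt)$ iterations, with high probability, down to an explicit noise floor. If the data can be fitted exactly, this rate holds almost surely and there is no floor.
\end{theorem*}
\item We determine the gains $\alpha$ for which IPSG is mean-square stable at small stepsizes, up to a single boundary value, and the point around which it settles (Theorem~\ref{thm:threshold}). It follows that Theorem~1 of~\cite{ipsg} is false as stated (Section~\ref{sub:counter}). Delaying the pre-conditioner by one iteration removes both the threshold and the bias (Corollary~\ref{cor:lag}).
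\item We show that (i) has no unconditional mean-square version, even for three data points in the plane (Theorem~\ref{thm:rare}).
\end{enumerate}

\section{SGD WITH ITERATIVE PRE-CONDITIONING}
\label{sec:algo}

Let $A\in\R^{N\times d}$ and $B\in\R^N$, with $N=mn$, be the stacked data. We write a data point as $(a,b)$, where the {\em column} vector $a$ is a transposed row of $A$. The method of~\cite{ipsg} has a gain $\alpha>0$, a stepsize $\delta>0$ and a regularization parameter $\beta$. That paper takes $\beta>0$; we also allow $\beta=0$. The server stores an estimate $x(t)\in\R^d$ and a matrix $K(t)\in\R^{d\times d}$, with arbitrary deterministic initial values.

\subsection{Steps in Each Iteration $t$}

\begin{itemize}
\item {\em Step 1:} The server broadcasts $x(t)$ and $K(t)$.
\item {\em Step 2:} Every agent draws one of its data points $(a,b)$ uniformly at random.
\item {\em Step 3:} Every agent returns $a(a^\top x(t)-b)$ and $(aa^\top+\beta I)K(t)-I$.
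\item {\em Step 4:} The server picks one reply uniformly at random. If it came from the data point $(a_t,b_t)$, the server sets
\begin{align}
K(t+1)&=K(t)-\alpha\big((a_ta_t^\top+\beta I)K(t)-I\big), \label{eq:K}\\
x(t+1)&=x(t)-\delta\,K(t+1)\,a_t\big(a_t^\top x(t)-b_t\big). \label{eq:x}
\end{align}
\end{itemize}
The points $(a_t,b_t)$ are therefore independent and uniform over the $N$ data points.

\section{CONVERGENCE ANALYSIS}
\label{sec:conv}

\subsection{Notation and Assumptions}

We need only one assumption.
\begin{assumption}\label{asp}
The eigenvalues $s_1\ge\dots\ge s_d$ of $A^\top A$ are positive.
\end{assumption}

Below, $(a,b)$ is a uniformly drawn data point, and $\norm{\cdot}$ is the Euclidean or the spectral norm. The letters $c$ and $C$ denote positive absolute constants.
\begin{itemize}
\item Let $H=\E[aa^\top]=A^\top A/N$, $M=H+\beta I$ and $K_\beta=M^{-1}$. The extreme eigenvalues of $M$ are $\lambda_+=s_1/N+\beta$ and $\lambda_-=s_d/N+\beta$. We write $\norm{x}_M^2=x^\top Mx$.
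\item Let $z(t)=x(t)-x^*$. The data are {\em consistent} if $Ax^*=B$.
\item Let $L=\beta+\max_a\norm a^2$. We always take $\alpha<2/L$, and put $\omega=1-\alpha L/2\in(0,1)$.
\item Let $\ell=\max\{1,\max_a a^\top K_\beta a\}$. Let $\kt\ge1$ be the smallest number with $\E[(a^\top K_\beta a)\,aa^\top]\preceq\kt H$. Then $\kt\le\ell\le N$, whatever the ratio $s_1/s_d$. If $\beta=0$ and all rows have equal leverage, then $\kt=\ell=d$.
\item Define the symmetric matrices
\begin{align}
\Gamma=\E\big[(aa^\top-H)K_\beta(aa^\top-H)\big],\qquad G_\alpha=K_\beta H-\alpha\Gamma. \label{eq:G}
\end{align}
Let $\gamma_\alpha$ be the smallest eigenvalue of $G_\alpha$. In particular, $\gamma_0=s_d/(s_d+N\beta)$. We have $\gamma_\alpha>0$ exactly when $\alpha<\alpha^*$, where
\begin{align}
\alpha^*=\norm{G_0^{-1/2}\,\Gamma\,G_0^{-1/2}}^{-1}\in(0,\infty]. \label{eq:astar}
\end{align}
Moreover $\gamma_\alpha\ge(1-\alpha/\alpha^*)\gamma_0$ for $\alpha<\alpha^*$. Since $0\preceq\Gamma\preceq\kt H\preceq\kt\lambda_+G_0$, we have $\alpha^*\ge1/(\kt\lambda_+)$.
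\item Let $\chi=\alpha\ell\lambda_+$. For $\alpha<\alpha^*$, let $Q=(1+\chi)/\gamma_\alpha$ and
\begin{align}
x_\alpha=x^*+\alpha\,G_\alpha^{-1}\,\E\big[(a^\top K_\beta a)\,a\,(a^\top x^*-b)\big]. \label{eq:xalpha}
\end{align}
\item Let $\sigma_*^2$ and $\sigma_\alpha^2$ be the values of $\E[(a^\top K_\beta a)(a^\top x-b)^2]$ at $x=x^*$ and $x=x_\alpha$. For consistent data, $x_\alpha=x^*$ and $\sigma_*=\sigma_\alpha=0$.
\end{itemize}

\subsection{Main Theorems}

Put $y_0=\norm{(K(0)-K_\beta)M^{1/2}}/\sqrt{\alpha\ell}$. Given a failure probability $p\in(0,1)$, define a logarithmic factor and a warm-up time by
\begin{align}
r=\frac{60}{\sqrt\omega}\,\log\frac{2d}{\delta\gamma_\alpha\omega p},\qquad
T=\Big\lceil\frac{1}{\omega\alpha\lambda_-}\log\frac{2\sqrt d\,(y_0+r)}{p}\Big\rceil. \label{eq:rT}
\end{align}
We write $\E[\,\cdot\,;\Omega]$ for $\E[\,\cdot\,\mathbf 1_\Omega]$.

\begin{theorem}\label{thm:rate}
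Let Assumption~\ref{asp} hold, and let $\beta\ge0$, $0<\alpha<\min\{\alpha^*,2/L\}$ and $0<\delta\le1/2$. For each $t\ge T$ there is an event $\Omega_t$ with $\Prob(\Omega_t)\ge1-p$ such that the following hold.
\begin{enumerate}[(i)]
\item If $\alpha\le\gamma_0/(64\,\ell\lambda_+r^2)$ and $\delta\le1/(8\kt)$, then
\begin{align*}
\E\big[\norm{z(t)}_M^2;\Omega_t\big]\le e^{-\delta\gamma_0(t-T)/2}\,\E\norm{z(T)}_M^2+\Big(\frac{10\,\delta}{\gamma_0}+\frac{20\,\alpha^2\lambda_+^2\kt}{\gamma_0^2}\Big)\sigma_*^2 .
\end{align*}
\item With no further condition on $\alpha$, if $\delta\le c/(\ell\,Q^8r^4)$, then
\begin{align*}
\E\big[\norm{x(t)-x_\alpha}_M^2;\Omega_t\big]\le CQ^3e^{-\delta\gamma_\alpha(t-T)/2}\,\E\norm{x(T)-x_\alpha}_M^2+CQ^8r^4\,\delta\sigma_\alpha^2 .
\end{align*}
\item If the data are consistent and the conditions of (i) or (ii) hold, then almost surely
\[
\limsup_{t\to\infty}\frac1t\log\norm{z(t)}^2\le-\frac{\delta\gamma_\alpha}{2}.
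\]
\end{enumerate}
These statements remain true if other deterministic stepsizes, such as zero, are used in~\eqref{eq:x} for $t<T$.
\end{theorem}

The second theorem concerns the unconditional mean-square error, as in~\cite{ipsg}.

\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{asp} hold, and let $\beta>0$ and $0<\alpha<2/L$. Put $r_0=\max\{y_0,\,3/\min(\alpha\beta,2\omega)\}$.
\begin{enumerate}[(i)]
\item If $\alpha<\alpha^*$ and $\delta\le c/(\ell\,Q^8r_0^4)$, then for all $t\ge0$,
\[
\E\norm{x(t)-x_\alpha}_M^2\le CQ^3e^{-\delta\gamma_\alpha t}\norm{x(0)-x_\alpha}_M^2+CQ^8r_0^4\,\delta\sigma_\alpha^2 .
\]
\item If $\alpha>\alpha^*$, then for every sufficiently small $\delta>0$, the sequence $\E\norm{z(t)}^2$ is unbounded for all $x(0)$ outside a proper affine subspace.
\item If the data are consistent, then for each $\tau>0$, $z(\lfloor\tau/\delta\rfloor)\to e^{-\tau G_\alpha}z(0)$ in mean square as $\delta\to0$.
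\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{prf:rate} and~\ref{prf:threshold}. The theorems have the following consequences.
\begin{itemize}
\item If $\beta\le s_d/N$, then $\gamma_0\ge1/2$. Theorem~\ref{thm:rate}(i) then gives the contraction factor $e^{-1/(32\kt)}$ per iteration. The parameters and the failure probability do not depend on the horizon $t$.
\item Since $\chi<2\ell$, the stepsize allowed in Theorem~\ref{thm:rate}(ii) can be chosen in terms of $\ell$, $d$, $p$, $\gamma_0$ and the margins $1-\alpha/\alpha^*$ and $\omega$ alone. For $\beta\le s_d/N$, the rate is therefore free of the condition number throughout the stable range of gains. If also $\chi\le1/2$, then $Q\le6$. We have not optimized the powers of $Q$.
\item By Theorem~\ref{thm:threshold}(iii), the instability above $\alpha^*$ affects typical trajectories. The same statement shows that the exponent $\delta\gamma_\alpha$ is of the right order as $\delta\to0$.
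\item By Theorem~\ref{thm:threshold}(i), the limiting error for $\alpha<\alpha^*$ is exactly
\[
\lim_{\delta\to0}\ \limsup_{t\to\infty}\ \E\norm{z(t)}^2=\norm{x_\alpha-x^*}^2 .
\]
It is non-zero, for instance, for the two scalar data points $(1,2)$ and $(2,-1)$. Appendix~\ref{prf:rate} shows that
\begin{align}
\norm{x_\alpha-x^*}_M\le2Q^2\alpha\lambda_+\sqrt\ell\,\sigma_*,\qquad\sigma_\alpha\le3Q^3\sigma_* . \label{eq:bias}
\end{align}
\end{itemize}

Both the threshold and the bias come from the use of $a_t$ in the two factors of~\eqref{eq:x}.

\begin{corollary}\label{cor:lag}
Replace $K(t+1)$ by $K(t)$ in~\eqref{eq:x}. Then Theorem~\ref{thm:rate}(ii) and Theorem~\ref{thm:threshold}(i) hold for every $\alpha\in(0,2/L)$, with $\gamma_0$, $x^*$, $\sigma_*$ in place of $\gamma_\alpha$, $x_\alpha$, $\sigma_\alpha$ throughout.
\end{corollary}

\section{EXAMPLES AND COMPARISONS}
\label{sec:ex}

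\subsection{Divergence Within the Previously Claimed Range}
\label{sub:counter}

Theorem~1(iii) of~\cite{ipsg} asserts a finite bound on $\lim_t\E\norm{z(t)}^2$ whenever $\alpha<\bar\alpha=\min\{N/s_d,\,1/L,\,2/\lambda_+\}$. Let $d\ge5$. Let the rows of $A$ be the $N=2^{d-1}$ vectors $(1,\pm d^{-1/2},\dots,\pm d^{-1/2})$, and take $B=0$ and $\beta=1/d$. The rank and variance assumptions of~\cite{ipsg} hold.

Here $H=\mathrm{diag}(1,1/d,\dots,1/d)$, $L=2$ and $\bar\alpha=1/2$. Every row has $a^\top K_\beta a=\ell=\frac d{d+1}+\frac{d-1}2$. Hence $\Gamma=\ell H-HK_\beta H$, and $G_0^{-1/2}\Gamma G_0^{-1/2}=\ell M-H$. The first diagonal entry of this matrix is $(d^2-1)/(2d)$, so
\[
\alpha^*\le\frac{2d}{d^2-1}<\bar\alpha .
\]
For each $\alpha\in(\alpha^*,\bar\alpha)$ and all small $\delta$, Theorem~\ref{thm:threshold}(ii) contradicts the assertion. One faulty step in~\cite{ipsg} is in the proof of Part~(i), where, in the notation used there, $C_6>\alpha C_5$ is inferred from $C_6/(\alpha C_5)>0$.

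\subsection{Necessity of the Exceptional Event}

For $0<\eta\le1/50$, consider three data points with
\begin{align}
a_\circ=\eta\,(1,-1)^\top,\quad a_\pm=(1,\pm\eta)^\top,\quad B=0,\quad\beta=\eta^2,\quad\alpha=\tfrac16,\quad K(0)=0. \label{eq:family}
\end{align}
We have $H\succeq\frac23\mathrm{diag}(1,\eta^2)$, $\lambda_+\le1$ and $\ell\le3$. It follows that $\chi\le1/2$, $\gamma_\alpha\ge1/5$, $\omega\ge5/6$ and $Q\le8$. By Theorem~\ref{thm:rate}(iii), every $\delta$ below an absolute constant gives almost sure convergence with exponent at least $\delta/10$, for all $\eta$. The second moment behaves differently.

\begin{theorem}\label{thm:rare}
For every $\delta\in(0,1/4]$ there is an $\eta\in(0,1/50]$ such that, in example~\eqref{eq:family}, $\E\norm{z(t)}^2$ is unbounded for all $x(0)$ outside a line.
\end{theorem}

The proof is in Appendix~\ref{prf:rare}. Thus $\Omega_t$ cannot be dropped from Theorem~\ref{thm:rate}, and the stepsize in Theorem~\ref{thm:threshold}(i) must depend on the conditioning.

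\subsection{Comparisons with Existing Algorithms}

Take consistent data, $\beta=0$ and $K(0)=0$. Choose
\[
\delta=\frac1{8\kt},\qquad \alpha=\frac{1}{64\,\ell\lambda_+\bar r^{\,2}},\qquad\bar r=85\log\frac{64\,d\kt}{p},
\]
and hold $x(t)$ fixed for $t\le T$. Then $\omega,\gamma_\alpha\ge1/2$ and $r\le\bar r$. By Theorem~\ref{thm:rate}(i) and Markov's inequality, $\norm{z(t)}_H^2\le\epsilon\norm{z(0)}_H^2$ with probability at least $1-2p$ as soon as $t\ge T+16\kt\log(1/(p\epsilon))$. Table~\ref{tab} compares this with the known bounds.

\begin{table}[htb]
\centering
\caption{\it Iterations needed for relative squared error $\epsilon$ at a fixed confidence level. Here $\kappa$ is the smallest number with $\E[\norm a^2aa^\top]\preceq\kappa\,(s_d/N)H$, and $\widetilde O$ hides logarithms that do not involve $\epsilon$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|}
\hline
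SGD~\cite{jainpar} & $\widetilde O\big(\kappa\log(1/\epsilon)\big)$\\ \hline
Accelerated SGD~\cite{jainacc} & $\widetilde O\big(\sqrt{\kappa\kt}\,\log(1/\epsilon)\big)$\\ \hline
IPSG, by Theorem~\ref{thm:rate} & $\widetilde O(\ell\,s_1/s_d)+O\big(\kt\log(1/\epsilon)\big)$\\ \hline
\end{tabular}
\end{table}

The exponent of IPSG improves on that of accelerated SGD by a factor of order $\sqrt{\kappa/\kt}$, which is unbounded even in fixed dimension. As a benchmark, suppose that all rows have equal leverage and that $K(t+1)$ in~\eqref{eq:x} is replaced by $H^{-1}$. Then $\E\norm{z(t)}_H^2$ is multiplied in each iteration by exactly $1-2\delta+\delta^2d\ge1-1/d$. For these data IPSG achieves $e^{-1/(16d)}$.

The comparison has limits. Because of the warm-up, the gain over accelerated SGD appears at high accuracy. An IPSG iteration costs $O(d^2)$ operations, against $O(d)$ for SGD. Methods that invert an estimate of the Hessian can have a shorter start-up phase, and we claim no advantage over them.

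\section{SUMMARY}

We have shown that the IPSG method of~\cite{ipsg} attains, after a warm-up, the linear rate of exactly pre-conditioned SGD up to a constant in the exponent. The result holds with high probability, and it fails in unconditional mean square. For gains below $2/L$ and small stepsizes, the method is mean-square stable below $\alpha^*$ and unstable above it, and in the stable case it settles around $x_\alpha$. We have not decided the case $\alpha=\alpha^*$, nor whether the warm-up time is optimal.

\appendix
\section{PROOFS}

\subsection{Preliminary Results}

We use three known results.

\medskip\noindent
{\bf (a) Lieb's inequality} (see~\cite{tropp}). For a fixed symmetric matrix $Z_0$ and a bounded random symmetric matrix $Z$, we have $\E\tr\exp(Z_0+Z)\le\tr\exp(Z_0+\log\E e^Z)$.

\medskip\noindent
{\bf (b) Matrix Freedman inequality}~\cite{tropp}. Let $X_0,X_1,\dots$ be $d\times d$ martingale differences with $\norm{X_k}\le R_0$. Let $\Sigma_1=\sum_k\E_k[X_kX_k^\top]$ and $\Sigma_2=\sum_k\E_k[X_k^\top X_k]$, where $\E_k$ conditions on the past of $X_k$. For $x,v>0$,
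\[
\Prob\Big(\exists j:\ \Big\lVert\sum_{k\le j}X_k\Big\rVert\ge x,\ \text{ and }\ \norm{\Sigma_1},\norm{\Sigma_2}\le v\Big)\le2d\exp\Big(-\frac{x^2/2}{v+R_0x/3}\Big).
\]

\noindent
{\bf (c) Maximal ergodic inequality}~\cite{krengel}. For a stationary non-negative sequence $f_1,f_2,\dots$ and $x>0$, we have $\Prob(\sup_k k^{-1}\sum_{j\le k}f_j>x)\le\E f_1/x$.

\subsection{Notations}

Let $\E_t$ denote expectation given the data points drawn before iteration $t$. Let $\Ltwo v=(\E_t\norm v^2)^{1/2}$. Within one iteration we drop the index $t$, and mark time $t+1$ by a superscript $+$. Define
\[
u=M^{-1/2}a,\qquad\xi=uu^\top-G_0,\qquad D=\alpha M,\qquad S=I-\alpha(aa^\top+\beta I),\qquad q=1+\chi .
\]
Then $\E[uu^\top]=G_0\preceq I$, $\norm u^2\le\ell$, $\norm D=\chi/\ell$ and $\norm{I-D}\le1$. Since $aa^\top+\beta I\preceq LI$,
\begin{align}
S^2\preceq I-2\omega\alpha(aa^\top+\beta I)\preceq I,\qquad\E S^2\preceq I-2\omega D. \label{eq:S}
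\end{align}
Also $\E\xi^2\preceq\E(uu^\top)^2\preceq\kt G_0$. For a fixed vector $x$ and a random vector $v$, this gives
\begin{align}
\Ltwo{\xi x}\le\Ltwo{uu^\top x}\le\sqrt{\kt}\,\norm{G_0^{1/2}x},\qquad\norm{\E_t[\xi v]}\le\sqrt{\kt}\,\Ltwo v . \label{eq:xi}
\end{align}
The last bound follows from $x^\top\E_t[\xi v]\le\Ltwo{\xi x}\Ltwo v$. We often replace $\kt$ by $\ell$ in~\eqref{eq:xi}.

We use two scalings of the pre-conditioner:
\[
P_t=M^{1/2}K(t)M^{1/2},\qquad Y_t=D^{-1/2}(P_t-I),\qquad y_t=\norm{Y_t}/\sqrt\ell .
\]
This agrees with the earlier definition of $y_0$. Equation~\eqref{eq:K} becomes
\begin{align}
P^+-I=(I-D)(P-I)-D\xi P,\qquad Y^+=SY-D^{1/2}\xi. \label{eq:PY}
\end{align}
Since $D^{1/2}uu^\top=\sqrt\alpha\,au^\top$, we have $\norm{D^{1/2}\xi}\le2\sqrt{\alpha L\ell}\le3\sqrt\ell$. Hence
\begin{align}
y^+\le\norm S\,y+3\le y+3,\qquad\norm{P-I}\le\sqrt\chi\,y. \label{eq:y}
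\end{align}

Given a center $\bar x$, which will be $x^*$ or $x_\alpha$, let $\varepsilon=b-a^\top\bar x$ and $w_t=M^{1/2}(x(t)-\bar x)$. Equation~\eqref{eq:x} becomes
\begin{align}
w^+=w-\delta P^+h(w),\qquad h(w)=u(u^\top w-\varepsilon). \label{eq:w}
\end{align}
Finally, $\Gamma=M^{1/2}\E[\xi^2]M^{1/2}$. So the matrix $\Gh=M^{1/2}G_\alpha M^{-1/2}$ equals $G_0-D\,\E\xi^2$, and $\norm\Gh\le q$.

\subsection{Convergence of the Pre-Conditioner Matrix}

Extend the i.i.d.\ data points to negative times, and set
\[
Y_t^\circ=-\sum_{k\ge0}S_{t-1}\cdots S_{t-k}\,D^{1/2}\xi_{t-k-1},\qquad y_t^\circ=\norm{Y_t^\circ}/\sqrt\ell .
\]
By~\eqref{eq:S}, a product of $k$ independent copies of $S$ has expected squared Frobenius norm at most $de^{-2\omega\alpha\lambda_-k}$. The series therefore converges almost surely, and defines a stationary ergodic solution of~\eqref{eq:PY}. Moreover $Y_t-Y_t^\circ=S_{t-1}\cdots S_0(Y_0-Y_0^\circ)$. Thus $\norm{Y_t-Y_t^\circ}$ is non-increasing in $t$, and
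\begin{align}
\E\norm{Y_t-Y_t^\circ}\le\sqrt{d\ell}\;e^{-\omega\alpha\lambda_-t}\,(y_0+\E y_0^\circ). \label{eq:couple}
\end{align}

The next lemma bounds the stationary error in spectral norm. The spectrum of $H$ does not appear in the bound.

\begin{lemma}\label{lem:tail}
For $\beta\ge0$, $0<\alpha<2/L$ and $y\ge0$, we have $\Prob(y_t^\circ>y)\le23\,d\,e^{-\sqrt\omega\,y/4}$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:tail}}

Number the data points $1,2,\dots$ backwards from time $t-1$. In this proof, $\E_k$ conditions on the first $k$ of them. Put $\Pi_k=S_1\cdots S_k$, with $\Pi_0=I$. Then $Y_t^\circ=-\sum_{k\ge0}X_k$, where $X_k=\Pi_kD^{1/2}\xi_{k+1}$ are martingale differences of norm at most $3\sqrt\ell$. Fix $s\ge0$ and let $\tau=2+\log d+s$. We bound the two matrices in (b).

\medskip\noindent
{\bf Step I: the matrix $\Sigma_1$.} Let
\[
O_k=\Pi_k(I-S_{k+1}^2)\Pi_k^\top=\Pi_k\Pi_k^\top-\Pi_{k+1}\Pi_{k+1}^\top,\qquad\bar O_k=\E_kO_k .
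\]
Then $O_k\succeq0$ and $\sum_kO_k\preceq I$. By~\eqref{eq:S},
\[
\E_k[X_kX_k^\top]\preceq\ell\,\Pi_kD\Pi_k^\top\preceq\frac{\ell}{2\omega}\bar O_k .
\]
Since $e^{-x}\le1-x/2$ on $[0,1]$ and the logarithm is operator monotone, $\log\E_ke^{-O_k}\preceq-\bar O_k/2$. Repeated use of (a) gives $\E\tr\exp\sum_{k\le j}(\bar O_k/2-O_k)\le d$ for every $j$. Hence $\E\exp(\norm{\sum_k\bar O_k}/2)\le ed$. By Markov's inequality, $\norm{\Sigma_1}\le\ell\tau/\omega$ except with probability $e^{-s}$.

\medskip\noindent
{\bf Step II: the matrix $\Sigma_2$.} Let $a^1,\dots,a^N$ be the input vectors, and $u^i=M^{-1/2}a^i$. For fixed $Z\succeq0$ we have $\E[\xi Z\xi]\preceq\E[(u^\top Zu)uu^\top]$. Therefore
\[
\Sigma_2\preceq\frac{2\ell}{\omega}\cdot\frac1N\sum_{i=1}^N\rho_i\,u^i(u^i)^\top,\qquad\text{where}\quad\rho_i=\frac{\omega\alpha}{2\ell}\sum_{k\ge0}\norm{\Pi_ka^i}^2 .
\]
Let $\Xi=K_\beta+(\alpha\ell/\omega)I$. We have $\E[SK_\beta S]=K_\beta-2\alpha I+\alpha^2(M+\Gamma)$ and $M+\Gamma\preceq2\ell M$. With~\eqref{eq:S}, this gives $\E[S\,\Xi\,S]\preceq\Xi-2\alpha I$. Telescoping yields
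\[
2\alpha\sum_{j\ge0}\E\norm{S_j\cdots S_1a^i}^2\le(a^i)^\top\Xi\,a^i\le\ell+\frac{\alpha L\ell}\omega\le\frac{2\ell}\omega .
\]
For $j\ge k$ we have $\norm{\Pi_ja^i}\le\norm{S_{k+1}\cdots S_ja^i}$. The right side is independent of the first $k$ points, and has the law of $\norm{S_{j-k}\cdots S_1a^i}$. So, for every $k$, the terms of $\rho_i$ with index at least $k$ have total $\E_k$-expectation at most $1/2$.

We now apply Khas'minskii's argument~\cite{khas}. The power $\rho_i^{\,j}$ is at most $j!$ times the sum of the products of $j$ terms with non-decreasing indices. Summing out the largest index conditionally, $j$ times, gives $\E\rho_i^{\,j}\le j!\,2^{-j}$. Hence $\E e^{\rho_i}\le2$.

Since $G_0\preceq I$,
\[
\frac{\omega}{2\ell}\norm{\Sigma_2}\le\log d+s+\frac1N\sum_i(\rho_i-\log d-s)_+\norm{u^i}^2 .
\]
The last term has mean at most $2e^{-s}$, because $x_+\le e^x$ and $\tr G_0\le d$. So $\norm{\Sigma_2}\le2\ell\tau/\omega$ except with probability $e^{-s}$.

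\medskip\noindent
{\bf Step III.} Apply (b) with $R_0=3\sqrt\ell$, $v=2\ell\tau/\omega$ and $x=4\tau\sqrt{\ell/\omega}$. Its right side is at most $2de^{-\tau}\le e^{-s}$. Hence $\Prob(y_t^\circ>4\tau/\sqrt\omega)\le3e^{-s}=3e^2d\,e^{-\tau}$. This bound is trivial for $s<0$, and $3e^2<23$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{prf:rate}

We first show that it suffices to prove contraction at the iterations where $y_t\le r$. Let $f(y)=\delta^{-2}y\,\mathbf 1\{y>r\}$, and define
\[
\Omega_t=\Big\{\sum_{j=k}^{t-1}f(y_j)\le\frac{\delta\gamma_\alpha}2(t-k)\ \text{ for all }T\le k<t\Big\}.
\]

\begin{lemma}\label{lem:rare}
We have $\Prob(\Omega_t)\ge1-p$. Further, let $\theta\in[\delta\gamma_\alpha,1]$ and $\nu\ge0$. Let $V_t\ge0$ be determined by the points drawn before iteration $t$, and suppose that for $t\ge T$,
\begin{align}
\E_tV_{t+1}\le\begin{cases}e^{-\theta}(V_t+\nu)&\text{if }y_t\le r,\\ \delta^{-2}y_t^2\,(V_t+\nu)&\text{if }y_t>r.\end{cases} \label{eq:drift}
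\end{align}
Then $\E[V_t;\Omega_t]\le e^{-\theta(t-T)/2}\,\E V_T+2\nu/\theta$. If $\nu=0$, then $\limsup_t t^{-1}\log V_t\le-\theta/2$ almost surely.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tail} gives $\E y_0^\circ\le4\omega^{-1/2}(1+\log(23d))\le r$. By~\eqref{eq:rT}, \eqref{eq:couple} and monotonicity, with probability at least $1-p/2$ we have $y_j\le y_j^\circ+1$ for all $j\ge T$.

Lemma~\ref{lem:tail} also gives $\Prob(y_0^\circ+1>y)\le30de^{-\sqrt\omega y/4}$. Integrating this tail,
\[
\E f(y_0^\circ+1)\le\frac{30d}{\delta^2}\Big(r+\frac4{\sqrt\omega}\Big)e^{-\sqrt\omega r/4}\le\frac{240d}{\delta^2\sqrt\omega}\,e^{-\sqrt\omega r/8}\le\frac{\delta\gamma_\alpha p}4 .
\]
For the last step, note that $2d/(\delta\gamma_\alpha\omega p)\ge4$, so that $e^{\sqrt\omega r/8}\ge4^4\,(2d/(\delta\gamma_\alpha\omega p))^3$. Apply (c) to the sequence $f(y^\circ_{t-j}+1)$, $j\ge1$. All its running averages are at most $\delta\gamma_\alpha/2$, except with probability $p/2$. As $f$ is non-decreasing, $\Prob(\Omega_t)\ge1-p$.

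For $y\ge1$ we have $1+\log(\delta^{-2}y^2)\le\delta^{-2}+2(y-1)\le\delta^{-2}y$. So~\eqref{eq:drift} implies $\E_jV_{j+1}\le e^{f(y_j)-\theta}(V_j+\nu)$. Write $V_{j+1}=\zeta_je^{f(y_j)-\theta}(V_j+\nu)$, taking $\zeta_j=1$ if $V_j+\nu=0$. Then $\zeta_j\ge0$, $\E_j\zeta_j\le1$, and
\[
V_t=V_T\prod_{j=T}^{t-1}\zeta_je^{f(y_j)-\theta}+\nu\sum_{k=T}^{t-1}\prod_{j=k}^{t-1}\zeta_je^{f(y_j)-\theta}.
\]
On $\Omega_t$, the product of the exponentials from $k$ to $t-1$ is at most $e^{-\theta(t-k)/2}$. Insert this bound, drop the indicator of $\Omega_t$, and take expectations. Since $\sum_{k\ge1}e^{-\theta k/2}\le2/\theta$, the stated inequality follows.

Now let $\nu=0$. The product of the $\zeta_j$ is a non-negative supermartingale, so it is almost surely bounded. By~\eqref{eq:couple} and monotonicity, almost surely $y_j\le y_j^\circ+1$ for all large $j$. Birkhoff's ergodic theorem then gives $\limsup_t t^{-1}\sum_{j<t}f(y_j)\le\theta/2$, which proves the last claim.
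\end{proof}

\subsubsection{Proof of Part (i) of Theorem~\ref{thm:rate}}

Take $\bar x=x^*$ and $V=\norm w^2$. Let $s=\norm{G_0^{1/2}w}$, so that $\gamma_0V\le s^2\le V$. Let $\mu=\alpha\lambda_+\sigma_*\sqrt{\kt/\gamma_0}$. The normal equations give $\E[u\varepsilon]=0$. Hence $\E_th=G_0w$, and~\eqref{eq:xi} gives $\Ltwo h\le\sqrt{\kt}\,s+\sigma_*$. The condition on $\alpha$ says that $\sqrt\chi\,r\le\sqrt{\gamma_0}/8$. Note also that $r\ge3$.

Suppose that $y\le r$. By~\eqref{eq:y}, $\norm{P-I}\le\sqrt{\gamma_0}/8$ and $\norm P,\norm{P^+}\le5/4$. By~\eqref{eq:PY},
\[
\E_t[P^+h]=G_0w+(I-D)(P-I)G_0w-D\,\E_t[\xi Ph].
\]
Using~\eqref{eq:xi}, $\norm w\le s/\sqrt{\gamma_0}$ and $\alpha\lambda_+\kt\le\chi\le\gamma_0/576$, we get
\[
w^\top\E_t[P^+h]\ge s^2-\frac{s^2}8-\frac54\Big(\frac{s^2}{576}+\mu s\Big)\ge\frac34s^2-4\mu^2 .
\]
Also $\E_t\norm{P^+h}^2\le4(\kt s^2+\sigma_*^2)$. Since $\delta\kt\le1/8$,
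\[
\E_tV^+\le V-\delta s^2+8\delta\mu^2+4\delta^2\sigma_*^2\le e^{-\delta\gamma_0}(V+\nu),\qquad\nu=10\delta\mu^2+5\delta^2\sigma_*^2 .
\]

Suppose that $y>r$. Then $\norm{P^+}\le1+2\sqrt\chi\,y\le y$, and so
\[
\E_tV^+\le2V+4\delta^2y^2(\kt V+\sigma_*^2)\le y^2(V+\nu).
\]
Lemma~\ref{lem:rare} with $\theta=\delta\gamma_0$ completes the proof. \qed

\subsubsection{Proof of Part (ii) of Theorem~\ref{thm:rate}}

Now $P_t-I$ need not be small. However, its large components are the ones that fluctuate quickly, and a change of variables cancels them. This is a version of the perturbed test function method~\cite{kushner}. Here we discount the perturbation at the rate $\delta$, which makes it of order $\sqrt{\delta\ell}$ however slowly $K(t)$ mixes.

\medskip\noindent
{\bf Step I: the mean update.} In Steps I and II, $\alpha\in(0,2/L)$ is arbitrary, and we assume only that the center $\bar x$ satisfies
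\begin{align}
\E[(I-D\xi)u\varepsilon]=0. \label{eq:center}
\end{align}
This holds for consistent data with $\bar x=x^*$. It also holds for $\bar x=x_\alpha$, by~\eqref{eq:xalpha} and the identity
\[
M^{-1/2}\,\E\big[(I-D\xi)u(a^\top x-b)\big]=G_\alpha(x-x^*)-\alpha\,\E\big[(a^\top K_\beta a)a(a^\top x^*-b)\big].
\]
Let $\varsigma=(\E[\norm u^2\varepsilon^2]/\ell)^{1/2}$ and $\varrho=\norm w+\varsigma$. By~\eqref{eq:xi} and~\eqref{eq:center}, $\norm{\E[u\varepsilon]}\le\chi\varsigma$. Hence
\[
\Ltwo{h(w)}\le\sqrt\ell\,\varrho,\qquad\norm{\E_th(w)}\le q\varrho .
\]
Let primes refer to an independent copy of the data point. For a matrix $Z$, define
\[
\Phi(Z,w)=\E'[(I-D-D\xi')Z\,h'(w)],\qquad\Phi_1(Z)=\E'[(I-D-D\xi')Z\,u'u'^\top].
\]
Both are linear in $Z$, and $\Phi(Z,w+x)=\Phi(Z,w)+\Phi_1(Z)x$. By~\eqref{eq:xi},
\begin{align}
\norm{\Phi(Z,w)}\le\norm{Z\,\E'h'}+\frac\chi{\sqrt\ell}\big(\E'\norm{Zh'}^2\big)^{1/2}\le2q\norm Z\varrho,\qquad\norm{\Phi_1(Z)}\le q\norm Z. \label{eq:Phi}
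\end{align}
By~\eqref{eq:PY}, $P^+=(I-D\xi)+(I-D-D\xi)(P-I)$. With~\eqref{eq:center}, this gives
\begin{align}
\E_t[P^+h(w)]=\Gh w+\Phi(P-I,w). \label{eq:mean}
\end{align}

\noindent
{\bf Step II: the change of variables.} Fix $R\ge3$. Let $\vartheta=\sqrt{\delta\ell}$ and $\Theta=q^{5/2}R^2\vartheta$, and define
\[
U_t=\delta(D+\delta I)^{-1}(P_t-I),\qquad v_t=w_t-\Phi(U_t,w_t)\,\mathbf 1\{y_t\le2R\}.
\]

\begin{lemma}\label{lem:change}
Assume~\eqref{eq:center} and $\Theta\le1/2$. Then $\norm{v-w}\le\Theta\varrho$ at every iteration. At the iterations where $y\le R$,
\[
\norm{\E_t[v^+-v]+\delta\Gh v}\le13\,\delta\Theta\varrho,\qquad\E_t\norm{v^+-v}^2\le36\,\delta\Theta^2\varrho^2 .
\]
\end{lemma}

\begin{proof}
We have $U=\delta(D+\delta I)^{-1}D^{1/2}Y$, and $\delta\sqrt x/(x+\delta)\le\sqrt\delta/2$ for all $x\ge0$. So $\norm U\le\vartheta y/2$, and the first claim follows from~\eqref{eq:Phi}.

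Suppose that $y\le R$, so that $y^+\le2R$. Then $\norm U\le\vartheta R/2$ and $\norm{U^+}\le\vartheta R$. Put $\pi=3\sqrt q\,R$. By~\eqref{eq:y}, both $1+\norm{P-I}$ and $\norm{P^+}$ are at most $\pi$. For $\Delta=w^+-w$, equations~\eqref{eq:w}, \eqref{eq:Phi} and~\eqref{eq:mean} give
\[
\Ltwo\Delta\le\delta\pi\sqrt\ell\,\varrho,\qquad\norm{\E_t\Delta}\le2\delta q\pi\varrho .
\]
Let $J=(D+\delta I)^{-1}D$, so that $\norm J\le1$. By~\eqref{eq:PY},
\begin{align}
U^+-U=-\delta J(P-I)-\delta J\xi P,\qquad\delta J(P-I)=DU=\delta(P-I)-\delta U. \label{eq:U}
\end{align}
By the definition of $v$,
\begin{align}
v^+-v=\Delta-\Phi(U^+-U,w)-\Phi_1(U^+)\Delta. \label{eq:dv}
\end{align}
Take expectations, using~\eqref{eq:mean} and~\eqref{eq:U}. The terms $\Phi(P-I,w)$ cancel, and we are left with
\[
\E_t[v^+-v]+\delta\Gh v=-\delta(\Gh+I)\Phi(U,w)-\Phi_1((I-D)U)\,\E_t\Delta+\delta\,\E_t[\Phi_1(J\xi P)\Delta].
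\]
The first term has norm at most $2\delta q^2\vartheta R\varrho\le\delta\Theta\varrho$. The second has norm at most $\delta q^2\vartheta R\pi\varrho=3\delta\Theta\varrho$. For the third, exchange the two expectations:
\[
\E_t[\Phi_1(J\xi P)\Delta]=(I-D)J\,\E_t[\xi PG_0\Delta]-D\,\E'\big[\xi'J\,\E_t[\xi Pu'u'^\top\Delta]\big].
\]
Apply~\eqref{eq:xi} to $\xi'$, to $\xi$ and to $u'u'^\top$. The norm of this vector is at most
\[
\big(\sqrt\ell+\norm D\ell^{3/2}\big)\pi\Ltwo\Delta=q\sqrt\ell\,\pi\Ltwo\Delta\le q\pi^2\vartheta^2\varrho\le9\Theta\varrho .
\]
Adding the three terms gives the bound on the mean.

By~\eqref{eq:U} and~\eqref{eq:xi}, $\Ltwo{(U^+-U)x}\le2\delta\pi\sqrt\ell\norm x$ for each fixed $x$. The first inequality in~\eqref{eq:Phi} then gives $\Ltwo{\Phi(U^+-U,w)}\le4q\delta\pi\sqrt\ell\,\varrho$. Also $\norm{\Phi_1(U^+)}\le q\vartheta R\le1$. So~\eqref{eq:dv} yields $\Ltwo{v^+-v}\le6q\delta\pi\sqrt\ell\,\varrho\le6\sqrt\delta\,\Theta\varrho$.
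\end{proof}

The first claim of Lemma~\ref{lem:change} implies that
\begin{align}
\varrho\le2(\norm v+\varsigma),\qquad\norm w\le2(\norm v+\Theta\varsigma),\qquad\norm v\le2(\norm w+\Theta\varsigma). \label{eq:equiv}
\end{align}

\noindent
{\bf Step III: a Lyapunov matrix.} From now on $\alpha<\alpha^*$, $\bar x=x_\alpha$ and $\gamma=\gamma_\alpha$, so that $\varsigma^2=\sigma_\alpha^2/\ell$. Duhamel's formula gives
\[
e^{-\tau G_\alpha}=e^{-\tau G_0}+\int_0^\tau e^{-(\tau-s)G_\alpha}\,\alpha\Gamma\,e^{-sG_0}\,ds .
\]
Since $0\preceq\alpha\Gamma\preceq I$, we have $\norm{\alpha\Gamma M^{-1/2}}^2\le\alpha\norm{M^{-1/2}\Gamma M^{-1/2}}\le\alpha\ell$. Also $G_0$ commutes with $M$, and $G_0\succeq G_\alpha\succeq\gamma I$. Conjugating by $M^{1/2}$, we obtain
\begin{align}
\norm{e^{-\tau\Gh}}\le(1+\sqrt\chi\,\tau)\,e^{-\gamma\tau}. \label{eq:semigroup}
\end{align}
Let $W=\gamma\int_0^\infty e^{\gamma\tau}e^{-\tau\Gh^\top}e^{-\tau\Gh}\,d\tau$ and $\Lambda=4q/\gamma^2$. Then
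\begin{align}
\Gh^\top W+W\Gh=\gamma W+\gamma I,\qquad\frac1{2Q}I\preceq W\preceq\Lambda I. \label{eq:W}
\end{align}
The identity follows by differentiating the integrand, and the upper bound follows from~\eqref{eq:semigroup}. For the lower bound, evaluate the identity on an eigenvector of $W$ and use $\norm\Gh\le q$.

We can also prove~\eqref{eq:bias} at this point. By~\eqref{eq:semigroup}, $\norm{\Gh^{-1}}\le2Q^2$. By~\eqref{eq:xalpha},
$\Gh M^{1/2}(x_\alpha-x^*)=D\,\E[\xi u(a^\top x^*-b)]$. Now use~\eqref{eq:xi}, and then $\sigma_\alpha\le\sigma_*+\sqrt\ell\,\norm{x_\alpha-x^*}_M$.

\medskip\noindent
{\bf Step IV: the drift.} Let $V=v^\top Wv$, and suppose that $\delta\le c/(\ell Q^8R^4)$. Then $\Theta\le\Lambda\Theta/\gamma\le4\sqrt c$. If $y\le R$, Lemma~\ref{lem:change}, \eqref{eq:equiv} and~\eqref{eq:W} give
\[
\E_tV^+\le(1-\delta\gamma)V-\delta\gamma\norm v^2+C\delta\Lambda\big(\Theta\norm v^2+\Theta\varsigma\norm v+\Theta^2\varsigma^2\big).
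\]
For small $c$, the term $C\delta\Lambda\Theta\norm v^2$ is at most $\delta\gamma\norm v^2/2$. Apply Young's inequality to the cross term. For a suitable absolute constant $C_1\ge1$, we obtain
\begin{align}
\E_tV^+\le e^{-\delta\gamma}(V+\nu),\qquad\nu=C_1\,\delta\Lambda^2\Theta^2\varsigma^2/\gamma. \label{eq:good}
\end{align}

If $y>R$, then $\norm{P^+}\le3\sqrt q\,y$. Since $\delta^2\ell q\le\Theta^2$, we get $\E_t\norm{w^+}^2\le2\norm w^2+18y^2\Theta^2\varrho^2$. By~\eqref{eq:equiv} and~\eqref{eq:W}, for small $c$,
\[
\E_tV^+\le C\Lambda y^2\big(\norm v^2+\Theta^2\varsigma^2\big)\le Cy^2\big(Q^3V+\nu/\delta\big)\le\delta^{-2}y^2(V+\nu).
\]

\noindent
{\bf Step V: conclusion.} Take $R=r$ and apply Lemma~\ref{lem:rare} with $\theta=\delta\gamma$. Converting back with~\eqref{eq:equiv} and~\eqref{eq:W},
\[
\E[\norm{w_t}^2;\Omega_t]\le CQ\Lambda\,e^{-\delta\gamma(t-T)/2}\,\E\norm{w_T}^2+CQ\Lambda^2\Theta^2\varsigma^2/\gamma^2 .
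\]
Finally, $Q\Lambda\le4Q^3$ and $Q\Lambda^2\Theta^2\varsigma^2/\gamma^2=16\,q^8\gamma^{-7}R^4\delta\sigma_\alpha^2\le16\,Q^8R^4\delta\sigma_\alpha^2$. \qed

\subsubsection{Proof of Part (iii) of Theorem~\ref{thm:rate}}

For consistent data, $\nu=0$ in both proofs above, and $\norm{z(t)}^2$ is at most a fixed multiple of $V_t$. The claim is the last assertion of Lemma~\ref{lem:rare}. None of the three proofs uses~\eqref{eq:x} for $t<T$, which gives the final sentence of the theorem. \qed

\subsection{Proofs of Theorem~\ref{thm:threshold} and Corollary~\ref{cor:lag}}
\label{prf:threshold}

For $\beta>0$ we have $\norm S\le1-\min(\alpha\beta,2\omega)$. By~\eqref{eq:y}, $y_t\le r_0$ for all $t$, and $r_0\ge3$. Hence Lemma~\ref{lem:change} with $R=r_0$ applies at every iteration once $\delta$ is small, and $\Theta\to0$ as $\delta\to0$.

\medskip\noindent
{\bf Part (i).} Inequality~\eqref{eq:good} holds for all $t\ge0$. So $\E V_t\le e^{-\delta\gamma t}V_0+\nu/(\delta\gamma)$. Convert back as in Step~V.

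\medskip\noindent
{\bf Part (ii).} First let $B=0$ and $\bar x=0$, so that $\varsigma=0$ and $\varrho\le2\norm v$. Since $\gamma_\alpha<0$, we can choose $\gamma'\in(0,-\gamma_\alpha)$ such that $G_\alpha+\gamma'I$ is invertible. Let $W'=-M^{-1/2}(G_\alpha+\gamma'I)M^{-1/2}$. Direct multiplication gives
\[
-(\Gh^\top W'+W'\Gh)=2\gamma'W'+2M^{-1/2}(G_\alpha+\gamma'I)^2M^{-1/2}.
\]
The last matrix is positive definite and does not depend on $\delta$. Let $V'=v^\top W'v$. By Lemma~\ref{lem:change},
\[
\E_tV'_{t+1}\ge V_t'-\delta\,v^\top(\Gh^\top W'+W'\Gh)v-C\delta\Theta\norm{W'}\norm v^2\ge(1+2\delta\gamma')V'_t
\]
for all small $\delta$. Let $x(0)=\hat x$ be an eigenvector of $G_\alpha$ for $\gamma_\alpha$. Then $w_0^\top W'w_0>0$, and so $V_0'>0$ for small $\delta$. Thus $\E\norm{x(t)}^2$ grows exponentially.

For general $B$, the difference of two runs with the same draws follows the recursion with $B=0$. The initial points with bounded mean-square error form an affine subspace, possibly empty. It cannot contain two points that differ by $\hat x$, so it is proper.

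\medskip\noindent
{\bf Part (iii).} Take $\bar x=x^*$, so that again $\varrho\le2\norm v$. Let $\bar w_t=(I-\delta\Gh)^tw_0$ and $e_t=v_t-\bar w_t$. By Lemma~\ref{lem:change} and $\delta q^2\le\Theta^2$,
\[
\norm{\E_t[e^+-e]+\delta\Gh e}\le C\delta\Theta(\norm e+\norm{\bar w}),\qquad\E_t\norm{e^+-e}^2\le C\delta\Theta^2(\norm e^2+\norm{\bar w}^2).
\]
Hence $\E\norm{e_{t+1}}^2\le(1+Cq\delta)\E\norm{e_t}^2+C\delta\Theta^2\norm{\bar w_t}^2$. We have $\norm{e_0}\le\Theta\norm{w_0}$, and $\norm{\bar w_t}\le e^{q\tau}\norm{w_0}$ for $t\le\tau/\delta$. So $\E\norm{e_t}^2=O(\Theta^2)$ uniformly for $t\le\tau/\delta$. Finally, $\norm{v_t-w_t}\le2\Theta\norm{v_t}$ and $\bar w_{\lfloor\tau/\delta\rfloor}\to M^{1/2}e^{-\tau G_\alpha}z(0)$. \qed

\medskip\noindent
{\bf Corollary~\ref{cor:lag}.} Take $\bar x=x^*$. The update is now $w^+=w-\delta Ph(w)$, and $\E_t[Ph]=G_0w+(P-I)G_0w$. This is~\eqref{eq:mean} with $\Gh=G_0$, $\Phi(Z,w)=ZG_0w$ and $\Phi_1(Z)=ZG_0$. These maps satisfy~\eqref{eq:Phi}. The proof of Lemma~\ref{lem:change} is unchanged, except that its third term is simply $\delta J\,\E_t[\xi PG_0\Delta]$. Inequality~\eqref{eq:semigroup} holds with $\gamma=\gamma_0$ for every $\alpha$, since $G_0$ is symmetric. Lemma~\ref{lem:rare} holds with $\gamma_0$ in place of $\gamma_\alpha$, by the same proof. The construction of $W$, Steps IV and V, and the proof of Part~(i) above now apply as written. \qed

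\subsection{Proof of Theorem~\ref{thm:rare}}
\label{prf:rare}

Write $z(t)=\Psi_tz(0)$. Since $d=2$, we have $\norm{\Psi_t}_F^2\ge2|\det\Psi_t|$. The initial points with bounded mean-square error form a linear subspace. It therefore suffices to show that $\E|\det\Psi_t|$ is unbounded. Iteration $t$ multiplies the determinant by
\begin{align}
1-\delta\,a_t^\top K(t+1)a_t. \label{eq:det}
\end{align}
We construct one sequence of draws along which the growth outweighs the probability $3^{-t}$.

Let $k=\eta^2K$ and $\lambda=\alpha\eta^2$. Since $\norm S\le1-\lambda$ and $k^+=Sk+\lambda I$, we always have $\norm k\le1$. The sequence repeats a cycle of two phases.

\medskip\noindent
{\bf Phase I.} Draw $a_\circ$ for $n_1=\lceil4/\lambda\rceil$ iterations. Here $|a_\circ^\top Ka_\circ|\le2$, so each factor~\eqref{eq:det} is at least $1/2$. The matrix $k$ contracts by the factor $1-\lambda$ towards the fixed point $\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. At the end of the phase it is within $2e^{-4}<1/12$ of that point, so $k_{12},k_{21}\ge1/4$.

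\medskip\noindent
{\bf Phase II.} Draw $a_+$ or $a_-$ for $n_2=\lceil1/(50\lambda)\rceil$ iterations. When $a_\pm$ is drawn,
\begin{align*}
k_{11}^+&=(1-\alpha-\lambda)k_{11}\mp\alpha\eta k_{21}+\lambda,\\
k_{12}^+&=(1-\alpha-\lambda)k_{12}\mp\alpha\eta k_{22},\\
k_{21}^+&=(1-2\lambda)k_{21}\mp\alpha\eta k_{11}.
\end{align*}
After $j<n_2$ iterations of this phase, whatever the signs, induction gives $k_{12}\ge-\eta$ and $|k_{11}|\le(1-\alpha)^j+2\eta$. Summing the third recursion then gives $k_{21}\ge1/4-4\lambda j-\eta$. Thus $k_{12}+k_{21}\ge1/8$ before every iteration of the phase.

By~\eqref{eq:K}, a draw of $a=a_\pm$ gives $a^\top K^+a=(1-\alpha L)\,a^\top Ka+\alpha(1+\eta^2)$. The two possible values of~\eqref{eq:det} therefore differ by
\[
\frac{2\delta(1-\alpha L)(k_{12}+k_{21})}\eta\ge\frac\delta{6\eta}.
\]
At each iteration, choose a sign for which~\eqref{eq:det} has modulus at least $\delta/(12\eta)$.

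\medskip
Each prescribed draw has probability $1/3$, and $n_1\le200\,n_2$. After $j$ cycles, this single sequence contributes at least
\[
\Big(6^{-n_1}\Big(\frac{\delta}{36\eta}\Big)^{n_2}\Big)^j\ge\Big(\frac{6^{-200}\,\delta}{36\eta}\Big)^{n_2j}
\]
to $\E|\det\Psi_t|$. For $\eta=6^{-200}\delta/72$ the right side is $2^{n_2j}$, which is unbounded. \qed

\end{document}
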